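# Sharp limits on contracts for delegated portfolio management with random default

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained over the contracts of Gennaro and Mastrolia when the investor observes only the fund's value and its default. Both parties have exponential utility, coefficients are constant, the benchmark is cash, the manager's outside option is zero, and positions lie in a compact convex set containing the origin. For a deterministic default intensity, one number $\rho$, depending only on the ratio of risk aversions, answers three questions. It is the worst-case share of the optimal surplus secured by their contracts, and the worst-case ratio of second best to first best. Unless P = NP, it is also the threshold for approximating the optimal surplus in polynomial time under polyhedral constraints. We find $\rho$ explicitly when the manager is at most four times as risk averse as the investor, and show that it decays like a cube root as this ratio grows. For exponential and Beta default laws, default compensation improves the guarantee exactly when the ratio is below three. If the intensity may depend on wealth, their contracts have no positive guarantee, and approximation within any constant factor is NP-hard.

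**Keywords:** Principal-Agent problem, random horizon, volatility control, worst-case efficiency, hardness of approximation.

## 1 Introduction

An investor who entrusts her savings to a manager usually sees the value of the fund and learns when it closes, but does not see what it holds. Her fee can reward growth, reward or penalize volatility, and provide for early termination. A larger share of the growth encourages active management, but also shifts risk onto the manager. How much of the gain from delegation survives this conflict, and would a more elaborate fee save more?

The continuous-time theory goes back to Holmström and Milgrom [11] and Sannikov [15], whose agent controls a drift. Cvitanić, Possamaï and Touzi [5, 6] let him control volatility, and index his pay on quadratic variation. Gennaro and Mastrolia [9] add a random default time and a compensation at default. They require the reward $\Gamma$ for quadratic variation to keep $I-\Gamma\sigma\sigma^\top$ positive definite, so that the manager solves a strictly concave problem. We call their contracts *concave*. They regard the family as fully general, but the representation results they invoke do not involve this restriction.

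Our contribution is to measure its cost when prices are not contractible. We assume constant coefficients, quadratic tracking of a cash benchmark, a zero outside option, and a compact convex constraint containing the origin. The manager and the investor have exponential utilities with risk aversions $\eta$ and $\varsigma$. Two cases arise.

- **Exogenous default.** Concave contracts secure a fraction $\rho$ of the first-best surplus. In some markets they secure almost nothing more, while another contract almost attains the first best. Yet, on polytopes, approximating the optimal surplus within any fixed factor above $\rho$ is NP-hard. We have $\rho\approx0.893$ when $\eta=\varsigma$, and $\rho$ is of order $(\varsigma/\eta)^{1/3}$ when $\eta/\varsigma$ is large. For exponential and Beta laws, dropping the default compensation changes the guarantee to exactly $\min\{\rho,\eta/(\eta+\varsigma)\}$.
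- **Wealth-dependent default.** Concave contracts can lose an arbitrarily large fraction of the surplus. Approximation within any constant factor is NP-hard, even for long-only box constraints.

The closest results concern particular examples. The loss from hidden prices is computed numerically for two assets in [5]. Chiusolo and Hubert [3] show that contracts linear in quadratic variation can be suboptimal when a duality condition fails; see also [4]. Our loss has a different source, since our better contracts are themselves of that linear form. Worst-case ratios and hardness results are known for static contracting with risk neutrality and limited liability [1, 7, 8], and recently for quadratic effort costs [13]. We know of no earlier sharp ratio or approximation threshold for volatility control with risk-averse parties.

Our static reduction adapts the deviation argument of [15] and the conditioning on variance of [3]. The idea that cheap noise undermines incentives appears in [2]. Our discretization borrows from [8] the device of slightly raising the agent's share.

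Section 2 sets up the model. Sections 3 and 4 treat the two cases, and Section 5 gives numerical values. The appendix contains the algorithm.

## 2 The model and the contracting problem

### 2.1 Assets and constraints

A *market* consists of a drift $b\in\mathbb R^m$, a positive definite covariance matrix $\Sigma=\sigma\sigma^\top$, and a compact convex set $C\ni0$ of row vectors. The drift, variance and tracking cost of a position are
$$\mu(\pi)=\pi b,\qquad v(\pi)=\pi\Sigma\pi^\top,\qquad c(\pi)=\tfrac12\|\pi\|^2 .$$
In the notation of [9], $\alpha=0$ and $\varepsilon=1$. Any positive tracking weight becomes $1$ after rescaling positions. With $\theta^2=b^\top\Sigma^{-1}b$, we have $|\mu|\le\theta\sqrt v$.

### 2.2 Default time and strategies

Fix $T>0$ and a function $\lambda_0\ge0$ that is integrable on $[0,t]$ for every $t<T$. Its integral over $[0,T]$ may be finite or infinite, which covers both the unbounded and the bounded default of [9].

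*Hypothesis E (exogenous default).* The intensity is $\lambda(t,x)=\lambda_0(t)$.

*Hypothesis W (wealth-dependent default).* The intensity is $\lambda(t,x)=\lambda_0(t)+\ell(x)$, with $\ell\ge0$ bounded, Lipschitz and nonincreasing.

Dependence on wealth is allowed by Assumption (M) of [9]. As in their Appendix B, we use a weak formulation.

**Definition 1.** A *strategy* is a filtered probability space, satisfying the usual conditions, with a Brownian motion $W$, a predictable $C$-valued process $\pi$ and a stopping time $\tau>0$. Setting
$$X_t=\int_0^t\pi_s(b\,ds+\sigma\,dW_s),\qquad H_t=\mathbf 1_{\tau\le t},$$
we require $M_t=H_t-\int_0^{t\wedge\tau}\lambda(s,X_s)ds$ to be a martingale.

Write $(\mathcal G_t)$ for the filtration and $\bar\tau=\tau\wedge T$. Let $K_t=\int_0^tc(\pi_s)ds$ and $N_t=\int_0^t\pi_s\sigma\,dW_s$. Processes are stopped at $\bar\tau$. We denote stochastic integrals by $Z\cdot N$ and stochastic exponentials by $\mathcal E$.

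### 2.3 Contracts

A *contract* $\xi$ is any real Borel function of the stopped paths of $X$ and $H$. It may use $\langle X\rangle$, which has a pathwise version [12]. Let
$$h(z,g)=\max_{\pi\in C}\{z\mu(\pi)+\tfrac g2v(\pi)-c(\pi)\}.$$

**Definition 2** (the class $\Xi^\circ$ of [9]). A contract is *concave* if $\xi=Y_{\bar\tau}$, where $Y_0$ is a constant and
$$dY=Z\,dX+U\,dH+\tfrac12(\Gamma+\eta Z^2)\,d\langle X\rangle-\Big[h(Z,\Gamma)-\frac\lambda\eta(e^{-\eta U}-1)\Big]dt .\tag{1}$$
Here $Z,\Gamma,U$ are predictable functionals of $(X,H)$, and $I-\Gamma\Sigma$ is positive definite. The integrability conditions of [9, Definition 3] hold up to $\bar\tau$ under every strategy. In particular, $\sup_te^{\eta|Y_t|}$ is integrable.

For any process of the form (1), put $L=e^{-\eta Y_0}\mathcal E((e^{-\eta U}-1)\cdot M)$. Direct substitution gives
$$e^{-\eta(Y_t-K_t)}=L_t\,\mathcal E(-\eta Z\cdot N)_t\,\exp\Big(\eta\int_0^t\big[h(Z,\Gamma)-Z\mu(\pi)-\tfrac\Gamma2v(\pi)+c(\pi)\big]ds\Big).\tag{2}$$
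The integrand is nonnegative. Under the integrability condition, $L\,\mathcal E(-\eta Z\cdot N)$ is therefore a martingale. A strategy attaining $h(Z,\Gamma)$ pointwise is thus a best response, with utility $-e^{-\eta Y_0}$. This argument, from [9, Theorem 1], does not use the restriction on $\Gamma$.

### 2.4 The bi-level problem and its computation

The investor's *surplus* is her certainty equivalent
$$-\frac1\varsigma\log\mathbb E\,e^{-\varsigma(X_{\bar\tau}-\xi)} .$$
Let $V$ be its supremum over contracts and strategies subject to:

- (R): $\mathbb E\,e^{-\eta(\xi-K_{\bar\tau})}\le1$;
- (IC): the strategy minimizes this expectation.

Dropping (IC) gives the first best $V^{FB}$. Restricting to concave contracts and their pointwise responses gives $V^\circ$. Imposing also $U=0$ gives $V^{\circ\circ}$. Thus
$$0\le V^{\circ\circ}\le V^\circ\le V\le V^{FB}.$$

In computational statements, $\eta,\varsigma,T$ and the intensity are fixed, with $\eta,\varsigma$ rational. The input is a market with rational $b,\Sigma$, and with $C$ a polytope given by rational inequalities. We use one known hardness result.

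**Lemma 1.** *There is $\delta_0\in(0,1)$ for which the following is NP-hard. Given a rational positive definite quadratic form $Q$ on $\mathbb R^n$ with $Q^*:=\max_{[0,1]^n}Q\le3$, distinguish $Q^*\ge1$ from $Q^*\le1-\delta_0$.*

*Proof.* By [10], for some rational $\delta_0>0$, it is NP-hard to distinguish graphs with a cut of size at least a given $j$ from graphs whose cuts all have size at most $(1-2\delta_0)j$. Every graph has a cut containing half its edges, so we may assume that $j$ is at least that large. Take
$$Q(x)=\frac1j\sum_{\{i,i'\}\text{ edge}}(x_i-x_{i'})^2+\frac{\delta_0}n\|x\|^2 .$$
Its maximum is attained at a vertex of the cube, where the sum is a cut size. ∎

## 3 Optimal guarantees under exogenous default

Hypothesis E holds throughout this section.

### 3.1 Reduction to a static problem

Set
$$p=\frac{\varsigma}{\eta+\varsigma},\qquad\gamma=\frac{\eta\varsigma}{\eta+\varsigma},\qquad r(z)=\eta z^2+\varsigma(1-z)^2,$$
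so that $\min r=r(p)=\gamma$. The rate of surplus with share $z$ and position $\pi$ is
$$k(z,\pi)=\mu(\pi)-c(\pi)-\tfrac12r(z)v(\pi).$$
We need three suprema of $k$, all nonnegative:

- $k^{FB}$, over all pairs $(z,\pi)$;
- $k^{SB}$, over pairs where $\pi$ maximizes $z\mu-c$ on $\{\nu\in C:v(\nu)=v(\pi)\}$;
- $k^\circ$, over pairs where $\pi$ attains $h(z,g)$ for some $g$ with $I-g\Sigma\succ0$.

Let $\psi_a(k)=-a^{-1}\log\mathbb Ee^{-ak\bar\tau}$ and $\psi=\psi_\gamma$. These functions do not depend on the strategy. They are increasing and concave, vanish at zero, and have derivative $\mathbb E\bar\tau>0$ there.

**Lemma 2.**

*(i) If $\pi$ attains $h(z,g)$, a contract (1) with $Z=z$ and $\Gamma=g$ implements the constant position $\pi$, satisfies (R), and yields the surplus $\psi(k(z,\pi))$. With $U=0$, it yields $\psi_\varsigma(k(z,\pi))$.*

*(ii) We have $V^{FB}=\psi(k^{FB})$, $V^\circ=\psi(k^\circ)$, $V^{\circ\circ}=\psi_\varsigma(k^\circ)$ and $V\le\psi(k^{SB})$.*

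*Proof.* Whenever $e^{-\eta(Y-K)}=L\,\mathcal E(-\eta Z\cdot N)$, solving for $Y$ gives
$$e^{-\varsigma(X_t-Y_t)}=\mathcal E(-\varsigma(1-Z)\cdot N)_t\;L_t^{-\varsigma/\eta}\exp\Big(-\varsigma\int_0^tk(Z_s,\pi_s)ds\Big).\tag{3}$$
Since $[M,N]=0$, Girsanov transformations driven by $N$ preserve the intensity of $\tau$, and hence the law of $\bar\tau$.

*Step 1. Constant contracts.* Write $k=k(z,\pi)$. Take $Y_0=0$ and the bounded function
$$U_t=\eta^{-1}\log\mathbb E[e^{-\gamma k(\bar\tau-t)}\mid\tau>t].$$
Before default, $L_t=e^{\gamma\psi(k)}\mathbb E[e^{-\gamma k\bar\tau}\mid\tau>t]$, because both sides solve $\dot L=\lambda_0(1-e^{-\eta U})L$ with $L_0=1$. Thus $L_{\bar\tau}=e^{\gamma(\psi(k)-k\bar\tau)}$. Moreover $\log L$ is bounded, so $\sup|Y|$ has all exponential moments. Equation (2) gives (R) and (IC), and the expectation of (3) at $\bar\tau$ is $e^{-\varsigma\psi(k)}$. With $U=0$ we have $L=1$, and the surplus is $\psi_\varsigma(k)$.

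The same calculation gives $V^{FB}\ge\psi(k^{FB})$. Take a first-best $\pi$, $z=p$ and $g=0$, and replace $h$ by $p\mu(\pi)-c(\pi)$.

*Step 2. An upper bound.* Take any contract and strategy satisfying (R). The martingale $D_t=\mathbb E[e^{-\eta(\xi-K_{\bar\tau})}\mid\mathcal G_t]$ is strictly positive. The Kunita–Watanabe decomposition of its stochastic logarithm gives
$$D=L\,\mathcal E(-\eta Z\cdot N),$$
where $L$ is a positive local martingale, $[L,N]=0$ and $\mathbb EL_0\le1$. Put $Y=K-\eta^{-1}\log D$.

We claim that the surplus is at most $\psi(\bar k)$ if $\bar k\ge0$ and $k(Z,\pi)\le\bar k$ almost everywhere. Let $\bar\mu=\max_C\mu$. Let $\vartheta$ be the first time at which $\frac\eta2\int Z^2v(\pi)ds$ reaches $2\bar\mu T+1$, capped at $\bar\tau$. Then
$$\int_0^\vartheta k(Z,\pi)ds+\bar\mu T\mathbf 1_{\vartheta<\bar\tau}\le\bar k\bar\tau,$$
since the left side is negative on $\{\vartheta<\bar\tau\}$.

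The function $(a,d)\mapsto e^{-\varsigma a}d^{-\varsigma/\eta}$ is convex. Apply Jensen's inequality to $(X_{\bar\tau}-K_{\bar\tau},D_{\bar\tau})$ given $\mathcal G_\vartheta$, then (3), then Hölder's inequality:
$$\begin{aligned}\mathbb Ee^{-\varsigma(X_{\bar\tau}-\xi)}&\ge\mathbb Ee^{-\varsigma(X_\vartheta-Y_\vartheta+\bar\mu T\mathbf 1_{\vartheta<\bar\tau})}\\&\ge\mathbb E^*\big[L_\vartheta^{-\varsigma/\eta}e^{-\varsigma\bar k\bar\tau}\big]\ge(\mathbb E^*L_\vartheta)^{-\varsigma/\eta}\big(\mathbb E^*e^{-\gamma\bar k\bar\tau}\big)^{\varsigma/\gamma}.\end{aligned}$$
Here $\mathbb P^*$ has density $\mathcal E(-\varsigma(1-Z)\cdot N)_\vartheta$, which satisfies Novikov's condition. Under $\mathbb P^*$ the process $L$ remains a local martingale, so $\mathbb E^*L_\vartheta\le1$. This proves the claim. If $L$ is constant, the middle term gives the better bound $\psi_\varsigma(\bar k)$.

For concave contracts, (2) identifies $Z$ and $L$ with those of the contract. The three equalities in (ii) follow.

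*Step 3. Incentives.* Suppose that (IC) also holds. Select a predictable $\pi'$ maximizing $Z\mu-c$ on $\{\nu\in C:v(\nu)=v(\pi)\}$, and let $G\ge0$ be its gain over $\pi$. Put $\varphi=(\mu(\pi')-\mu(\pi))/v(\pi)$, with $0/0=0$. Since $\varphi^2v(\pi)\le4\theta^2$, the density $\mathcal E(\varphi\cdot N)_{\bar\tau}$ defines a probability $\mathbb P'$.

Under $\mathbb P'$, we have $dX=\mu(\pi')dt+\pi\sigma\,dW'$ for a Brownian motion $W'$. As $\|\pi\sigma\|=\|\pi'\sigma\|$, a predictable orthogonal transformation of $W'$ turns this into a strategy with position $\pi'$. The manager's expected disutility under it is
$$\mathbb E\big[L_{\bar\tau}\,\mathcal E((\varphi-\eta Z)\cdot N)_{\bar\tau}\,e^{-\eta\int_0^{\bar\tau}G\,ds}\big].$$
The product of the first two factors is a positive supermartingale. Unless $G=0$ almost everywhere, the expectation is therefore smaller than $\mathbb ED_0$, contrary to (IC). Hence Step 2 applies with $\bar k=k^{SB}$. ∎

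### 3.2 The efficiency constant

The worst markets are nearly degenerate, so we include their limits.

**Definition 3.** A *technology* is a compact convex set $C\ni0$ in a Euclidean space, with a linear form $\mu$ and positive semidefinite quadratic forms $v,c$. Define $k$ and $k^{FB}$ as above. A pair $(z,\pi)$ is *capped* if $\pi$ maximizes $z\mu-c$ on $\{\nu\in C:v(\nu)\le v(\pi)\}$. Let $k^{cap}$ be the supremum of $k$ over capped pairs, and set
$$\rho=\inf\{k^{cap}/k^{FB}:\text{technologies with }k^{FB}>0\}.$$

Rescaling $v$ shows that $\rho$ depends only on $\eta/\varsigma$. On $[p,1]$, the function $z(2-z)$ increases to $1$ and $\gamma/r(z)$ decreases from $1$. There is thus a unique $z_*\in(p,1)$ with
$$z_*(2-z_*)\,r(z_*)=\gamma.\tag{4}$$

**Proposition 1.** *We have*
$$z_*(2-z_*)\le\rho\le(81p/16)^{1/3}.$$
*The first inequality is an equality if $\eta\le4\varsigma$. As $p\to0$, its left side is asymptotic to $(4p)^{1/3}$.*

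*Proof. Step 1. The lower bound.* Fix $z\in(0,1]$ and write $r=r(z)$. Let $\pi$ maximize $z\mu-c-\frac{zr}2v$ on $C$. Then $(z,\pi)$ is capped. Using the same letters for the associated bilinear forms, the first-order condition reads
$$\mu(\nu-\pi)\le\tfrac2zc(\pi,\nu-\pi)+r\,v(\pi,\nu-\pi),\qquad\nu\in C.$$
Completing two squares gives
$$\begin{aligned}k(z,\pi)&\ge\mu(\nu)+\big(\tfrac2z-1\big)c(\pi)-\tfrac2zc(\pi,\nu)+\tfrac r2v(\pi)-r\,v(\pi,\nu)\\&\ge\mu(\nu)-\frac{c(\nu)}{z(2-z)}-\frac r2v(\nu).\end{aligned}$$
Take for $\nu$ a first-best position multiplied by $\min\{z(2-z),\gamma/r\}\le1$. Then
$$k(z,\pi)\ge\min\{z(2-z),\gamma/r(z)\}\,k^{FB}.\tag{5}$$
Now choose $z=z_*$. Since $r(z)/\gamma=z^2/p+(1-z)^2/(1-p)$, equation (4) gives $z_*^3\le p$. It then gives $2z_*^3\sim p$, which is the stated asymptotic.

*Step 2. Equality.* For $A,B>0$, take
$$C=[0,1]^2,\qquad\mu=2A\pi_1+2B\pi_2,\qquad\tfrac\gamma2v=A\pi_1^2,\qquad c=B\pi_2^2.$$
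Then $k^{FB}=A+B$. A capped pair has $\pi_2=\min(z^+,1)$, and
$$k(z,\pi)\le A\gamma/r(z)+B\pi_2(2-\pi_2).$$
This bound is largest at some $z\in[p,1]$. Write $z=p+(1-p)u$ and $q=\varsigma/\eta$. Then
$$k^{cap}\le\max_{u\in[0,1]}\{Ay(u)+Bx(u)\},\qquad y(u)=\frac q{q+u^2},\quad x(u)=1-\frac{(1-u)^2}{(1+q)^2},\tag{6}$$
where $y=\gamma/r(z)$ and $x=z(2-z)$. The logarithmic derivative of $-y'/x'$ is
$$\frac{q-3u^2+4u^3}{u(1-u)(q+u^2)}.$$
Its numerator equals $q-\frac14+(2u-1)^2(u+\frac14)$. If $q\ge\frac14$, then $y$ is therefore a concave decreasing function of $x$. Choose $(B,A)$ normal to its graph at the point $x=y=z_*(2-z_*)$. The maximum in (6) is then $(A+B)z_*(2-z_*)$.

*Step 3. The upper bound.* Take
$$C=\{(x,s,e)\in[0,1]^3:x\le s^{1/3}e^{2/3}\},\qquad\mu=2x,\quad\tfrac\gamma2v=\tfrac13s^2,\quad c=\tfrac23e^2.$$
The point $(1,1,1)$ shows that $k^{FB}\ge1$. Consider a capped pair with $x>0$. Comparison with $(t^{2/3}x,s,te)$ as $t\uparrow1$ gives $zx\ge e^2$. Hence $z^2s^2\ge s^2e^4/x^2\ge x^4$. As $r(z)/\gamma\ge z^2/p$,
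$$k\le2x-\frac{x^4}{3p}\le(81p/16)^{1/3}.$$
Pairs with $x=0$ have $k\le0$. ∎

**Remark 1.** The slopes $Z=z_*$ and $\Gamma=-z_*r(z_*)$ depend on neither the market nor the default law. When $\eta\le4\varsigma$, they already deliver the guarantee $\rho$.

### 3.3 Worst-case markets and the approximation threshold

We need two facts about capped pairs. Call $(z,\pi)$ *$\delta$-capped* if
$$z\mu(\pi)-c(\pi)\ge z\mu(\nu)-c(\nu)-\delta(1+|z|)$$
for all $\nu\in C$ with $v(\nu)\le v(\pi)-\delta$. Let $k^\delta$ be the supremum of $k$ over such pairs.

**Lemma 3.** *In every technology, $k^\delta\to k^{cap}$ as $\delta\downarrow0$.*

*Proof.* Taking $z=1$ shows that $k^{cap}\ge\max_{C\cap\{v=0\}}(\mu-c)\ge0$. Suppose that $\delta_n\to0$ and that $\delta_n$-capped pairs satisfy $k(z_n,\pi_n)\ge k^{cap}+\epsilon$. Along a subsequence $\pi_n\to\pi$, and the first observation forces $v(\pi)>0$. Hence $z_n$ is bounded, and we may assume $z_n\to z$.

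In the limit, $z\mu-c$ is at least as large at $\pi$ as at every $\nu$ with $v(\nu)<v(\pi)$. Replacing $\nu$ by $t\nu$ with $t\uparrow1$ covers equality. So $(z,\pi)$ is capped, a contradiction. ∎

**Lemma 4.** *In every market, $k^\circ\ge k^{cap}$. For rational inputs and fixed $\epsilon>0$, one can find in polynomial time $z$, $g\le0$ and the position $\pi$ attaining $h(z,g)$, with $k(z,\pi)\ge k^{cap}-\epsilon k^{FB}$.*

The proof is in Appendix A. All infima below are over markets with $V^{FB}>0$.

**Theorem 2.** *Assume Hypothesis E, and let $\epsilon>0$.*

*(i) The worst-case ratios are*
$$\inf\frac{V^\circ}{V}=\inf\frac V{V^{FB}}=\inf\frac{V^\circ}{V^{FB}}=\rho.$$

*(ii) For rational polyhedral inputs, a polynomial-time algorithm finds the slopes, the response and the rate $k$ of a concave contract with surplus $\psi(k)\ge(\rho-\epsilon)V$.*

*(iii) There are constants $0<V_-<V_+$, with $V_-<(\rho+\epsilon)V_+$, such that distinguishing $V\le V_-$ from $V\ge V_+$ on those inputs is NP-hard.*

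*Proof. Step 1. The guarantee.* Lemmas 2 and 4 and the concavity of $\psi$ give $V^\circ\ge\psi(\rho k^{FB})\ge\rho V^{FB}$. They give (ii) in the same way.

*Step 2. Construction.* By (6), $\rho<1$, so we may assume $\rho+\epsilon<1$. Choose a nearly extremal technology $(C_0,\mu_0,v_0,c_0)$, and mark its quantities by the subscript $0$. Multiplying its three forms by a small constant, we may assume
$$\psi(k_0^{cap})<(\rho+\epsilon)\,\psi(k_0^{FB}).\tag{7}$$
Restricting to the span of $C_0$, we may also assume that $C_0$ has nonempty interior.

We will add assets with no drift and almost no cost. When $Q^*$ is small, maximal variance will certify a nearly first-best position. When $Q^*$ is large, the manager will be able to imitate that variance.

Fix a rational $\delta>0$ and choose the following, independently of $Q$.

- Rational forms $\mu_1,v_1,c_1$ within $\delta$ of $\mu_0,v_0,c_0$ on $C_0$. We take $v_1\ge v_0$ positive definite, and $c_1(\pi)=\frac12\|\pi A\|^2$ with $A$ rational and invertible.
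- A finite rational net in $C_0$ containing $0$. Every point of $C_0$ has a net point at which $\mu_0,v_0,c_0$ each differ by at most $\delta$.

Let $\pi_*$ be the net point of a first-best position, and put $w=v_1(\pi_*)$. List the net points with $v_1\le w$ as $\pi_1,\dots,\pi_J$. With $e_j$ the unit vectors of $\mathbb R^J$, set
$$P=\operatorname{conv}\{(\pi_j,0),(\pi_j,e_j):j\le J\}.$$

Given $Q$ from Lemma 1, use coordinates $\Pi=(\pi,y,x,t)$, with $y\in\mathbb R^J$, $x\in\mathbb R^n$ and $t\in\mathbb R$. Let $C$ be the pyramid with base $P\times[0,1]^n\times\{0\}$ and apex $a=(\pi_*,0,0,1)$. It contains $0$ and is described by
$$0\le t\le1,\qquad(\pi-t\pi_*,y)\in(1-t)P,\qquad0\le x_i\le1-t.$$
Define
$$\mu(\Pi)=\mu_1(\pi),\qquad v(\Pi)=v_1(\pi)+\sum_j\big(w+\delta-v_1(\pi_j)\big)y_j^2+\delta Q(x)+2\delta t^2 .$$
The actual asset positions are $(\pi A,\kappa y,\kappa x,\kappa t)$, where $\kappa>0$ is rational and
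$$\kappa^2(J+n+1)\le2\delta,\qquad\kappa^2(w+2\delta)\le4\delta^2.$$
Since $P$ is fixed, this market is computable from $Q$ in polynomial time.

For $\Pi\in C$, its first block $\pi$ lies in $C_0$ and satisfies
$$|\mu(\Pi)-\mu_0(\pi)|\le\delta,\qquad|c(\Pi)-c_0(\pi)|\le2\delta,\qquad v_0(\pi)\le v_1(\pi)\le\min\{w,v(\Pi)\}.\tag{8}$$
By convexity, the largest variance on the base is $w+\delta+\delta Q^*$, whereas $v(a)=w+2\delta$. Set
$$k_+=k_0^{FB}-(5+2\gamma)\delta,\qquad k_-=k_0^{6\delta}+3\delta,\qquad V_\pm=\psi(k_\pm).$$
Then $k(p,a)\ge k_+$, so $V^{FB}\ge V_+$. By (7) and Lemma 3, $V_-<(\rho+\epsilon)V_+$ when $\delta$ is small.

*Step 3. A comparison.* Suppose that, for every $j$ with $v_1(\pi_j)\le v(\Pi)$, some $\Pi'\in C$ with first block $\pi_j$ satisfies
$$z\mu(\Pi)-c(\Pi)\ge z\mu(\Pi')-c(\Pi')-\delta.\tag{9}$$
We claim that $k(z,\Pi)\le k_-$.

If $\nu\in C_0$ and $v_0(\nu)\le v_0(\pi)-6\delta$, then $v_1$ is at most $v_1(\pi)$ at the net point of $\nu$. By (8), that point is one of the $\pi_j$ covered by (9). The approximation errors sum to at most $3\delta|z|+6\delta$, so $(z,\pi)$ is $6\delta$-capped in the original technology. Finally, (8) gives $k(z,\Pi)\le k_0(z,\pi)+3\delta\le k_-$.

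*Step 4. The case $Q^*\ge1$.* Let $\Pi$ maximize $z\mu-c$ at its variance level, and let $x^*$ maximize $Q$ on the cube. Along the segment
$$(\pi_j,se_j,sx^*,0),\qquad0\le s\le1,$$
the variance runs from $v_1(\pi_j)$ to $\max_Cv$. If $v_1(\pi_j)\le v(\Pi)$, the segment therefore contains a point with the variance of $\Pi$, and (9) holds. Hence $k^{SB}\le k_-$ and $V\le V_-$.

*Step 5. The case $Q^*\le1-\delta_0$.* Convexity gives $v(\Pi)\le v(a)-\delta\delta_0(1-t)$. Meanwhile $p\mu-c$ differs from its value at $a$ by $O(1-t)$. So $a$ attains $h(p,g)$ for large $g$, and Lemma 2(i) gives $V\ge V_+$.

Now let $\Pi$ attain $h(z,g)$ with $I-g\Sigma\succ0$, and take $\Pi'=(\pi_j,0,0,0)$ with $v_1(\pi_j)\le v(\Pi)$. If $g\le0$, then (9) is immediate. If $g>0$, the last asset forces $g<\kappa^2/(2\delta)$. Then $\frac g2v(\Pi)\le\delta$, and (9) holds again. Thus $V^\circ\le V_-$.

Steps 4 and 5 and Lemma 1 prove (iii). They also exhibit markets with $V/V^{FB}<\rho+\epsilon$ and markets with $V^\circ/V<\rho+\epsilon$. This completes (i). ∎

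**Remark 2.** Part (iii) concerns the value. It covers every method, including an actor–critic scheme, that returns a contract together with an accurate evaluation of it. It does not exclude writing a good contract without knowing what it is worth.

### 3.4 The value of the default compensation

**Theorem 3.** *Under Hypothesis E, $V^{\circ\circ}\ge\min\{\rho,1-p\}V^{FB}$. Suppose also that $\mathbb P(\tau\le t)\ge t^a$ for some $a>0$ and all small $t$, as holds for exponential and Beta laws. Then*
$$\inf\frac{V^{\circ\circ}}V=\min\Big\{\rho,\frac\eta{\eta+\varsigma}\Big\},$$
*and this is smaller than $\rho$ if and only if $\eta<3\varsigma$.*

*Proof.* Since $\gamma=(1-p)\varsigma$, we have $\psi_\varsigma(k)=(1-p)\psi(k/(1-p))$. Monotonicity and concavity give
$$V^{\circ\circ}\ge(1-p)\,\psi\Big(\frac{\rho k^{FB}}{1-p}\Big)\ge\min\{\rho,1-p\}V^{FB}.$$

By Theorem 2, the infimum is at most $\rho$. Next take one asset, with $\Sigma=1$, $C=[0,1]$ and $b$ large. The position $1$ is first best and attains $h(p,0)$. Thus $V=\psi(k)$ and $V^{\circ\circ}=\psi_\varsigma(k)$, where $k=b-(1+\gamma)/2$.

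Restricting the expectation to $\{\tau\le1/k\}$ shows that $\psi(k)\le1+(a/\gamma)\log k$ for large $k$. Consequently
$$\liminf_{k\to\infty}\psi(k/(1-p))/\psi(k)=1,$$
since otherwise $\psi$ would grow at least like a positive power. The infimum is therefore at most $1-p$.

For the last claim, note that $x(u)$ and $y(u)$ in (6) increase with $q$, strictly for $0<u<1$. At $q=\frac13$ they cross at $u=\frac13$, with value $\frac34=1-p$. For $q>\frac13$, inequality (5) at $u=\frac13$ gives $\rho>\frac34>1-p$. For $q\le\frac13$, use (6) with the weights $A,B$ chosen for $q=\frac13$. This gives $\rho\le\frac34\le1-p$. ∎

## 4 Wealth-dependent default

When a poor fund is more likely to close, volatility helps it escape. A small shortfall in variance then has an exponentially large effect on survival.

**Theorem 4.** *For every $\lambda_0$ and $\epsilon\in(0,1)$, there are a function $\ell$ as in Hypothesis W and a constant $V_+>0$ with the following properties. Among markets whose constraint is a cube $[0,\kappa]^m$:*

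*(i) some market has $V\ge V_+$ and $V^\circ\le\epsilon V_+$;*

*(ii) distinguishing $V\ge V_+$ from $V^{FB}\le\epsilon V_+$ is NP-hard.*

*Proof.* Choose a rational $d\in(0,1)$ and $\beta>1$ with
$$2\beta d+\beta^2(1-\delta_0+d)\le1.$$
Let $B\ge2$ be a large integer and $s>0$ a small rational. Let $\ell$ equal $1/(2s)$ below $(B-1)s$, vanish above $Bs$, and be affine in between.

Given $Q$ from Lemma 1, take positions $\kappa(y,x)$ with $(y,x)\in[0,1]^{1+n}$, where $\kappa^2(n+1)\le\min(s,d)$. Set
$$\mu=d\,y,\qquad v=s\big(d\,y^2+Q(x)\big).$$

*Step 1. Low variance.* Consider any strategy with $v(\pi)\le s(1-\delta_0+d)$ throughout. Let $\vartheta$ be the time at which $X$ reaches $(B-1)s$. By Itô's formula and the choice of $\beta$, the process $e^{\beta X/s}(1-H)$ stopped at $\vartheta$ is a supermartingale. Hence $\mathbb P(\vartheta<\bar\tau)\le e^{-\beta(B-1)}$.

The compensator of $H$ has mean at most one, so $\mathbb E[\vartheta\wedge\bar\tau]\le2s$. By Jensen's inequality, (R) implies $\mathbb E\xi\ge0$, and the surplus is at most
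$$\mathbb EX_{\bar\tau}\le d\,\mathbb E\bar\tau\le d\big(2s+Te^{-\beta(B-1)}\big).\tag{10}$$
This bounds $V^{FB}$ when $Q^*\le1-\delta_0$. It also bounds $V^\circ$ for every $Q$. Indeed, under a concave contract, $x$ enters the manager's objective through a separate negative definite form, so he chooses $x=0$.

*Step 2. High variance.* Suppose $Q^*\ge1$. Now let $\vartheta$ be the time at which $X$ reaches $(B+1)s$, capped at $\sqrt s$. Use (1) with $Y_0=0$ and $U=0$. Take $(Z,\Gamma)=(0,1/d)$ until $\vartheta$, and $(Z,\Gamma)=(1,0)$ afterwards.

Since $c\le s/2$ and $\max_Cv\ge s(1+d)$, a position attaining $h(0,1/d)$ has variance at least $s$. The position $(y,x)=(1,0)$ attains $h(1,0)$. By (2), holding these two positions in turn satisfies (R) and (IC).

Realize the default as $\tau_0\wedge\tau_1$, with $X$ continued past default. Here $\tau_0$ is an independent time with intensity $\lambda_0$, and $\tau_1$ is the time at which $\int\ell(X)dt$ exceeds an independent unit exponential variable. Then
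$$\mathbb P(\tau_1>T)\ge\big(e^{-(B+1)}-e^{-1/(2\sqrt s)}\big)(1-e^{-2}).$$
To see this, note that in the first phase $X$ has nonnegative drift and variance at least $s$. The Laplace transform of its passage time to $(B+1)s$, at rate $1/(2s)$, is thus at least $e^{-(B+1)}$. Passages after $\sqrt s$ contribute at most $e^{-1/(2\sqrt s)}$. In the second phase, $X$ has drift $d$ and variance $sd$, so it never falls by $s$ with probability $1-e^{-2}$.

Along this strategy,
$$X_{\bar\tau}-\xi\ge d\,\bar\tau+N_\vartheta-O(\sqrt s),\qquad\langle N\rangle_\vartheta\le4sT.$$
The Cauchy–Schwarz inequality and $-\log u\ge1-u$ give
$$V\ge\frac1{2\varsigma}\,\mathbb P(\tau_1>T)\,\mathbb E\big[1-e^{-2\varsigma d(\tau_0\wedge T)}\big]-O(\sqrt s)\ge a_0e^{-B}-O(\sqrt s).$$
Here $a_0>0$ and the implied constants do not depend on $B$, $s$ or $Q$.

Set $V_+=a_0e^{-B}/2$. Since $\beta>1$, we can choose $B$ large and then $s$ small so that $V\ge V_+$ and (10) is at most $\epsilon V_+$. This proves (i), and Lemma 1 gives (ii). ∎

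**Remark 3.** Part (ii) applies to every value between $V$ and $V^{FB}$. Making prices contractible therefore does not remove this obstruction.

## 5 Numerical values

The table solves (4) to three decimals. Its first three rows are the risk-aversion ratios simulated in [9]. The last column assumes a default law as in Theorem 3.

| $\eta/\varsigma$ | Share $z_*$ | Guarantee $\rho$ | Guarantee with $U=0$ |
|---|---|---|---|
| 1/2 | 0.775 | 0.950 | 0.333 |
| 1 | 0.673 | 0.893 | 0.500 |
| 2 | 0.563 | 0.809 | 0.667 |
| 3 | 0.500 | 0.750 | 0.750 |
| 4 | 0.458 | 0.706 | 0.706 |

With equal risk aversions and exogenous default, the largest possible improvement on concave contracts is about 12%.

For $\eta>4\varsigma$, Theorem 2 remains exact, but we have no closed form for $\rho$. The two bounds of Proposition 1 differ asymptotically by the factor $(81/64)^{1/3}<1.09$. We also do not know whether Theorem 2(iii) holds with boxes in place of polytopes.

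## References

[1] F. Balmaceda, S. Balseiro, J. Correa and N. Stier-Moses. Bounds on the welfare loss from moral hazard with limited liability. *Games and Economic Behavior* 95, 2016.

[2] D. Barron, G. Georgiadis and J. Swinkels. Optimal contracts with a risk-taking agent. *Theoretical Economics* 15, 2020.

[3] A. Chiusolo and E. Hubert. A new approach to principal-agent problems with volatility control. arXiv:2407.09471.

[4] A. Chiusolo, E. Hubert, D. Possamaï and N. Touzi. Forcing and duality-corrected contracts for volatility control. arXiv:2607.27039.

[5] J. Cvitanić, D. Possamaï and N. Touzi. Moral hazard in dynamic risk management. *Management Science* 63, 2017.

[6] J. Cvitanić, D. Possamaï and N. Touzi. Dynamic programming approach to principal–agent problems. *Finance and Stochastics* 22, 2018.

[7] P. Dütting, T. Roughgarden and I. Talgam-Cohen. Simple versus optimal contracts. *ACM Conference on Economics and Computation*, 2019.

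[8] P. Dütting, T. Roughgarden and I. Talgam-Cohen. The complexity of contracts. *SIAM Journal on Computing* 50, 2021.

[9] A. Gennaro and T. Mastrolia. Delegated portfolio management with random default. arXiv:2410.13103.

[10] J. Håstad. Some optimal inapproximability results. *Journal of the ACM* 48, 2001.

[11] B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica* 55, 1987.

[12] R. Karandikar. On pathwise stochastic integration. *Stochastic Processes and their Applications* 57, 1995.

[13] M. Klimm, P. Lippke and P. Warode. The complexity of continuous contract design over polymatroids. arXiv:2611.04934.

[14] M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.

[15] Y. Sannikov. A continuous-time version of the principal-agent problem. *Review of Economic Studies* 75, 2008.

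## Appendix A. Computing a concave contract

*Proof of Lemma 4.* We may assume $k^{FB}>0$. Let $(z,\pi)$ be a capped pair with $k(z,\pi)\ge\rho k^{FB}/2$. Write $\mu,v,c$ for the values at $\pi$.

Comparison with the zero position shows that $z\ge0$. If $z>1$, replacing $z$ by $1$ and maximizing $\mu-c$ under the same variance cap gives a capped pair that is at least as good. So we may take $z\in[0,1]$.

Since $k\ge0$, we have $\mu\ge c+\gamma v/2$. The position $\pi/2$ then shows that $k^{FB}\ge\mu/4$. Hence
$$\mu\le4k^{FB},\qquad\gamma v\le8k^{FB},\qquad\sqrt v\ge\rho k^{FB}/(2\theta).\tag{11}$$

Let $\delta$ be the reciprocal of a large integer. For $z'\in\{\delta,2\delta,\dots,1\}$ and $j\ge0$, let $\pi^j$ attain $h(z',-g_j)$, where
$$g_j=\big((1+\delta^2)^j-1\big)/\operatorname{tr}\Sigma.$$
Put $\Delta=\pi^j-\pi^{j+1}$. Adding the two first-order conditions gives
$$\|\Delta\|^2+g_jv(\Delta)\le(g_{j+1}-g_j)\sqrt{v(\pi^{j+1})v(\Delta)}.$$
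As $\|\Delta\|^2\ge v(\Delta)/\operatorname{tr}\Sigma$, it follows that $v(\pi^j)\le(1+\delta^2)^2v(\pi^{j+1})$.

The first-order condition at $\pi^j$ in the direction of $0$ gives $g_j\sqrt{v(\pi^j)}\le\theta$. We can therefore stop once $\sqrt{v(\pi^j)}$ falls below $z_*k^{FB}/(2\theta)$, which is at most $\sqrt v$ by (11) and Proposition 1. For rational inputs, this takes polynomially many steps. Each step is a convex quadratic program, solvable exactly in polynomial time [14].

It remains to find a good grid point. Choose $z'$ with $\delta\le z'-z\le2\delta$, or $z'=1$ if $z>1-\delta$. If $v(\pi^0)<v$, set $\pi'=\pi^0$. Otherwise let $\pi'$ be the last $\pi^j$ before the variance first falls below $v$. In both cases, with primes denoting values at $\pi'$,
$$v'\le(1+\delta^2)^2v,\qquad z'\mu'-c'\ge z'\mu-c.\tag{12}$$

If $z'=1$, then $\mu'-c'\ge\mu-c$. Otherwise, note that $\pi'/(1+\delta^2)$ meets the variance cap $v$, so
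$$z\mu'-c'\le(1+\delta^2)(z\mu-c)\le z\mu-c+\delta^2\mu.$$
Subtracting this from (12) gives $\mu'\ge(1-\delta)\mu$. Therefore
$$\mu'-c'=(z'\mu'-c')+(1-z')\mu'\ge\mu-c-\delta\mu.$$

Since $r(z')=r(z)+O(\delta)$, inequalities (11) and (12) give
$$k(z',\pi')\ge k(z,\pi)-O(\delta)k^{FB},$$
with a constant depending only on $\eta$ and $\varsigma$. The best grid point thus has the required rate when $\delta$ is small. Letting $\delta\to0$ proves $k^\circ\ge k^{cap}$. ∎
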